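# Optimal Strategies for Bandits with Unknown Structure: How Many Users Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $B$ users, each of whom is a $K$-armed Bernoulli bandit played for $T$ rounds, when nothing is known about how the users are related. The benchmark is the best of all bandit algorithms for the population at hand, chosen in hindsight. It is at least as good as any single-user algorithm designed for a structure that the users happen to satisfy. We determine how many users are needed to match it. If gaps are at least $T^{-\delta}$, with $\delta<1/2$, the threshold is
$$B=T^{\frac32+\frac{\delta}{2}(K-4)_+}.$$
Above it, a single strategy matches the benchmark up to a factor $1+o(1)$ and an additive $o(1)$ per user, on every population. Below it, for $\delta>0$, every strategy loses a polynomial factor on some population. For fixed gaps the threshold is $T^{3/2}$ whatever the number of arms, and we find the exact price below it: with $B=T^\gamma$ users, the optimal excess regret is the fraction $(1-2\gamma/3)_+$ of the Lai–Robbins bound.

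## 1 Introduction

A recommender system faces one bandit problem per user. We consider arms $\mathcal A=\{1,\dots,K\}$, with $K\ge2$, and users $\mathcal B=\{1,\dots,B\}$. A configuration $\nu=(\mu_b)_{b\in\mathcal B}$ gives each user a vector $\mu_b=(\mu_{a,b})_{a\in\mathcal A}$ of Bernoulli means. Each user is served $T$ times. Writing $(a_t,b_t)$ for the arm and the user at time $t$, the regret is
$$R(\nu)=\mathbb E_\nu\Big[\sum_{t=1}^{BT}\big(\max_a\mu_{a,b_t}-\mu_{a_t,b_t}\big)\Big].$$

**Unstructured bandits.** For one user with means $\mu$ and best mean $\mu^\star$, the optimal regret of a consistent algorithm is asymptotically $C(\mu)\log T$ (Lai and Robbins, 1985). Treating the users separately thus costs about $R_{\rm LR}(\nu)$, where
$$C(\mu)=\sum_{a:\,\mu_a<\mu^\star}\frac{\mu^\star-\mu_a}{\mathrm{kl}(\mu_a|\mu^\star)},\qquad R_{\rm LR}(\nu)=\sum_{b\in\mathcal B}C(\mu_b)\log T .$$

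**Structured configurations.** If $\mu$ is known to lie in a given set, $C(\mu)$ is replaced by the value of an optimization problem, which can be much smaller and even zero (Agrawal et al., 1989; Graves and Lai, 1997). Algorithms that take a generic structure as input include those of Combes et al. (2017), Jun and Zhang (2020) and Wagenmaker and Foster (2023).

Our starting point is the work of Saber, Ménard and Maillard (2020). They obtain asymptotically optimal strategies when a known weighted graph $\omega$ bounds the distances between users, and they name structure-adaptive optimal strategies as the broader aim. In all these works the structure is given. For fixed $B$ this cannot be avoided: with an uninformative graph, the lower bound of Saber et al. is $R_{\rm LR}(\nu)$.

**Unknown structure.** With many users, one may hope to learn the structure, in the spirit of the compound decision problem of Robbins (1951); see Polyanskiy and Wu (2021) for sharp rates in estimation. For bandits, most results fix the kind of structure in advance:

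- clusters (Bui et al., 2012; Gentile et al., 2014; Maillard and Mannor, 2014; Pal et al., 2023);
- finitely many models (Azar et al., 2013) or few optimal arms (Azizi et al., 2022);
- a parametric family of algorithms or priors (Hsu et al., 2019; Simchowitz et al., 2021).

Closest to our question, Tamar et al. (2022) and Rimon et al. (2022) compete with the Bayes-optimal policy for an unknown prior, given the exact parameters of independent training tasks. The general bound of the former is exponential in $T$. The bound of the latter, for a Lipschitz density in dimension $K$, needs more than $T^{K+2}$ tasks to make the excess regret vanish.

**Goal.** We ask when a learner who is told no structure, and who pays for every observation, can do as well as if it had been told the best one.

**Outline and contributions.** The benchmark is defined in Section 1.2. Section 2 gives two lower bounds, one for polynomially small gaps and one, with an exact constant, for fixed gaps. Section 3 introduces the strategies NEXP and NEXP$^\star$.

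The main result is Theorem 5. It bounds the price of not knowing the structure by $T^{3/2}\max(1,\Delta^{(4-K)/2})$, up to logarithmic factors, where $\Delta$ is the smallest gap. Corollary 6 shows that this exponent is sharp for every $K$. Theorem 7 gives the exact excess regret below the threshold for fixed gaps. Proofs are in the appendices.

### 1.1 Setting

We use fixed-horizon versions of the two scenarios of Saber et al. (2020).

**Uncontrolled scenario.** The sequence $(b_t)$ is fixed in advance.

**Controlled scenario.** The learner chooses $b_t$, subject to serving each user $T$ times.

The lower bounds hold in both scenarios, for every order. The upper bounds require *sessions*: the $T$ rounds of each user are consecutive, and the order of the users is arbitrary. In the controlled scenario the learner can always arrange this.

Fix $\zeta\in(0,1/10]$. We denote by $\mathcal D_\Delta$ the set of configurations in which all means lie in $[\zeta,1-\zeta]$ and, for each user, one arm beats all the others by at least $\Delta$. No relation between users is assumed.

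### 1.2 Best structure in hindsight

A *policy* $\pi$ is an algorithm for one user and $T$ rounds, and $r(\pi,\mu)$ is its regret on means $\mu$. We keep the word *strategy* for algorithms that handle all users. The benchmark is
$$R^\star(\nu)=\min_\pi\sum_{b\in\mathcal B}r(\pi,\mu_b).$$
The minimum is over all policies and is attained by a deterministic one.

If the vectors $\mu_b$ are all unimodal, or all lie in one subspace or one finite set, then $R^\star(\nu)$ inherits every guarantee of every policy designed for that structure. If they are drawn independently from a prior, then even a strategy that knows the prior has $\mathbb E R(\nu)\ge B\min_\pi\mathbb E\,r(\pi,\mu_1)\ge\mathbb E R^\star(\nu)$, because the other users carry no information about the current one.

**Definition 1 (Structure-adaptive strategy).** Let $B$ and $\Delta$ depend on $T$. A strategy is *structure-adaptive* on $\mathcal D_\Delta$ if, as $T\to\infty$ and uniformly over $\nu\in\mathcal D_\Delta$,
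$$R(\nu)\le(1+o(1))\,R^\star(\nu)+o(B).$$

### 1.3 Notations

For a vector $\mu$, we write $\Delta_a=\mu^\star-\mu_a$. The number of pulls of arm $a$ by a policy is $N_a$, and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We set
$$\Lambda=\log T,\qquad\varepsilon=\Lambda^{-4}.$$
Throughout, $T$ is large in terms of $K$ and $\zeta$. Constants may depend on these two, and on any parameter that a statement declares fixed. The notation $\tilde O$ also hides factors $\Lambda^{O(K)}$. Finally,
$$\gamma^\star(\delta)=\frac32+\frac\delta2(K-4)_+,\qquad\rho(\gamma)=\Big(1-\frac{2\gamma}3\Big)_+ .$$

## 2 Regret Lower bounds

We begin with some intuition. Suppose that arm 1 usually beats arm 2 by $\Delta$. Checking this for one user costs about $1/\Delta$.

For less than that price, a policy can measure the mean of arm 1 to precision about $T^{-1/2}$, and the other $K-2$ means to precision about $\sqrt\Delta$. These measurements sort users into about $\sqrt T\Delta^{-(K-2)/2}$ cells. The best policy knows which cells contain users who prefer arm 2, and it checks only in those.

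The learner must discover these cells one by one. A proportion $1/(T\Delta^2)$ of exceptions is enough to make checking worthwhile, so clearing one cell costs about $T\Delta$. The total is $T^{3/2}\Delta^{(4-K)/2}$. Large gaps are therefore the hardest when $K<4$, and small gaps when $K>4$.

**Proposition 2 (Lower bound for small gaps).** Fix $\delta\in(0,1/2)$ and $0<\gamma<\gamma^\star(\delta)$. Let $\Delta=T^{-\delta}$ and $B=\lceil T^\gamma\rceil$. There is $\sigma>0$ such that, for all large $T$ and every strategy, some $\nu\in\mathcal D_\Delta$ satisfies
$$R(\nu)\ge T^\sigma\big(R^\star(\nu)+B\big).$$

For fixed gaps the loss is only logarithmic, and we can track its constant.

**Proposition 3 (Lower bound for fixed gaps).** Fix $0<\gamma<3/2$ and $0<\rho'<\rho(\gamma)$, and let $B=\lceil T^\gamma\rceil$. There is a fixed $\Delta>0$ such that, for all large $T$ and every strategy, some $\nu\in\mathcal D_\Delta$ satisfies
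$$R(\nu)\ge R^\star(\nu)+\rho'R_{\rm LR}(\nu).$$

The factor $2/3$ comes from balancing two constraints. With $M$ cells, the learner cannot detect a proportion of exceptions below $M/B$. The best policy can afford the $M^2$ pulls that locate a user's cell only if this proportion is below $M^{-2}$. The two bounds meet at the proportion $B^{-2/3}$.

## 3 Exponential-weights strategies for unknown structures

### 3.1 The NEXP strategy

NEXP (Nested EXponential weights over Policies) keeps a distribution over policies and draws one for each user. A first observation is that a policy can only see fine details of $\mu$ after it has incurred regret. A second is that, once it has visibly incurred regret $c$, the learner can afford to detect all gaps larger than about $1/c$. So the losses at stake shrink as the number of possible behaviours grows. NEXP uses one learning rate for each scale $c$.

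#### 3.1.1 Policies as paths

Each user is given independent *tables* $Z$, $Y$ and $Y'$. In each table, column $a$ consists of $T$ independent Bernoulli variables with mean $\mu_a$. Reading a new entry of column $a$ means pulling arm $a$. Policies read $Z$.

Define a grid by $t_0=0$ and $t_{i+1}=\lfloor(1+\varepsilon)(t_i+1)\rfloor$. Since $t_i+1\ge(1+\varepsilon)^i$, at most $\varepsilon^{-2}$ grid points lie in $[0,T]$. A *box* is a vector $n=(n_a)$ of such points. We write $|n|=\sum_an_a$, and $Z_{\le n}$ for the first $n_a$ entries of each column $a$.

Let $H=\lceil(1-5\varepsilon)T\rceil$. An *edge* is a pair $e=(n,a)$ with $|n|<H$. It leads to the box obtained by moving $n_a$ to the next grid point, which adds $d_e\le2+\varepsilon n_a$ entries. There are at most $K\varepsilon^{-2K}$ edges.

The *path* of a deterministic policy $\pi$ starts at $n=0$. While $|n|<H$, simulate $\pi$ on $Z$ until it asks for an entry outside $Z_{\le n}$, say in column $a$, and follow the edge $(n,a)$. Whether $(n,a)$ is on the path depends only on $Z_{\le n}$. We write $P_\pi(e,\mu)$ for the probability that $e$ is on the path.

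#### 3.1.2 Levels

Let $w(m)=3\sqrt{\Lambda/m}$, and let $\bar Y_a(m)$ be the mean of the first $m$ entries of column $a$ of $Y$.

**Elimination.** Initially all arms survive. Step $m$ reads the $m$-th entry of each surviving column and computes
$$g_a=\max_{a'\text{ surviving}}\bar Y_{a'}(m)-\bar Y_a(m).$$
It removes the arms with $g_a>2w(m)/\varepsilon$, and a removed arm keeps its last value $g_a$. The procedure ends when one arm is left, or after $s_{\max}=\lfloor\varepsilon T/K\rfloor$ steps.

**Certified gaps.** For $c\in\{1,2,4,\dots\}$, let $s(c)=\min(\lfloor\varepsilon^6c^2\rfloor,s_{\max})$. Given a box $n$, let $m_a$ be the larger of $\lfloor\varepsilon n_a\rfloor$ and the number of entries of column $a$ read by the first $s(c)$ elimination steps on $Y$. Set
$$\mathrm{lo}_a=\max_{1\le m\le m_a}\big(\bar Y_a(m)-w(m)\big),\qquad\mathrm{hi}_a=\min_{1\le m\le m_a}\big(\bar Y_a(m)+w(m)\big),$$
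$$D_a(n,c)=\big(\max_{a'}\mathrm{lo}_{a'}-\mathrm{hi}_a\big)_+\in[0,1],$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

The *level* $c(n)$ is the least $c\in\{1,2,4,\dots\}$ such that $n_aD_a(n,c)\le c$ for all $a$. It is at most $2^J$, where $J=\lceil\log_2T\rceil$. It is computed by trying the values of $c$ in increasing order, reading $Y$ as needed.

A box $n$ is *open* if $|n|<H$ and at least two arms survive the first $s(c(n))$ steps. Since $D_a(n,c)$ is nondecreasing in $n$, so is $c(n)$. Hence every box below an open box is open.

#### 3.1.3 A tree of policies

Let $\Omega(n,c)$ be the set of $\mu\in[\zeta,1-\zeta]^K$ for which there are arms $u\ne v$ with
$$n_v(\mu_v-\mu_u)^2\le\varepsilon^{-6}\qquad\text{and}\qquad n_a(\mu_a-\mu_u)^2\le\varepsilon^{-6}c\quad\text{for all }a.$$
We will see that, with high probability, $\mu\in\Omega(n,c(n))$ for every open box $n$. On these sets, policies have few distinct behaviours.

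**Lemma 4 (Labels).** For each $j\in\{0,\dots,J\}$, one can give every deterministic policy a $j$-label, from a set of size $\mathcal N_j$, so that
$$\log\mathcal N_j=\tilde O\big(\sqrt T\,2^{j(K-2)/2}\big)$$
and any two policies with the same $j$-label satisfy $|P_\pi(e,\mu)-P_{\pi'}(e,\mu)|\le T^{-3}$ for all edges $e=(n,a)$ and all $\mu\in\Omega(n,2^j)$.

A *node of rank $j$* is a class of policies that share their labels $0,\dots,j$. The nodes form a tree, whose root has rank $-1$. Every node has a weight, initially $1$.

To draw a policy, descend from the root, choosing children with probability proportional to their weights. At rank $J$, take a fixed representative of the node. Let $q$ be the resulting law, and $q(\cdot|V)$ the law given that the descent visits node $V$.

**Blocked edges.** Let $\eta=\varepsilon^{2K+2}$. The following notions are defined by induction on $|n|$.

- A policy *requests* $e=(n,a)$ if $e$ is on its path and no earlier edge of its path is blocked.
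- $Q_e$ is the $q$-mass of the policies that request $e$.
- The edge $e$ is *blocked* if $Q_e<\eta$.

Finally, $\mathrm{run}(\pi)$ is the set of unblocked edges $(n,a)$ that $\pi$ requests and for which $n$ is open.

#### 3.1.4 The strategy

**Algorithm 1: NEXP.** For each user, let $q$ be given by the current weights, and do the following.

1. **Attempt.** Draw $\hat\pi\sim q$ and set $n=0$. Repeat the following. Compute $c(n)$, and stop if $n$ is not open. Otherwise let $e$ be the next edge on the path of $\hat\pi$. If $e$ is blocked, abort. If not, read its $d_e$ entries of $Z$ and move along it.

2. **Audit.** Let $\bar c$ be the level of the last box, and $p_m=\min(1,\varepsilon^4\bar c/\sqrt m)$. Draw $U$ uniformly in $[0,1]$. Run the elimination on $Y'$, performing step $m$ only if $U\le p_m$. Set $\hat\Delta_a=g_a/p_m$ if arm $a$ is removed at a performed step $m$, and $\hat\Delta_a=0$ otherwise.

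3. **Update.** For every $\pi$ and $j$, let
$$\hat\ell^j(\pi)=\sum_{\substack{e=(n,a)\in\mathrm{run}(\pi)\cap\mathrm{run}(\hat\pi)\\c(n)=2^j}}\frac{\min\big(d_e\hat\Delta_a,\ \varepsilon^{-7}T2^{-j}\big)}{Q_e}.$$
For the next user, multiply the weight of each node $V$ of rank $j$ by $\exp(-\varepsilon\hat L(V)/G_j)$, where
$$\hat L(V)=\sum_\pi q(\pi|V)\sum_{i\ge j}\hat\ell^i(\pi),\qquad G_j=\frac{\varepsilon^{-10}T}{\eta\,2^j}.$$

4. **Finish.** As long as the latest attempt has aborted, repeat step 1 with the same $q$ and fresh tables. Then play one arm to the end: the sole survivor of the last attempt's elimination if there is one, and otherwise an arm with largest $n_a$. This step is cut off when the user's $T$ rounds are used up.

NEXP needs neither $B$ nor $\Delta$. Appendix C.4 checks that it uses only observed entries and that steps 1 and 2 fit in $T$ rounds.

**Comparison with other strategies.** Several ingredients are known.

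- Importance weighting over experts comes from Auer et al. (2002b).
- Nested exponential weights come from algorithmic chaining (Cesa-Bianchi et al., 2017).
- Blocking unlikely actions to obtain small-loss bounds is due to Allenberg et al. (2006) and Lykouris et al. (2018).
- Elimination follows Even-Dar et al. (2006).
- Randomly paid feedback appears in Cesa-Bianchi et al. (2005) and, across bandit tasks, in Azizi et al. (2022).
- The polynomial approximation behind Lemma 4 is in the spirit of entropy bounds for mixtures (Ghosal and van der Vaart, 2001).

The new element is the system of levels. It ties the complexity of a policy to the size of the losses that it can still cause.

### 3.2 The NEXP$^\star$ strategy

With fewer than $T^{3/2}$ users, NEXP can only be afforded on a shorter horizon. Let
$$T_0=\min\big(T,\lfloor B^{2/3}e^{-\sqrt\Lambda}\rfloor\big),\qquad h=\log(T/T_0)+\sqrt\Lambda .$$

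**Algorithm 2: NEXP$^\star$.** For each user, until the $T$ rounds are used up:

1. Play the first $T_0$ rounds with NEXP tuned for horizon $T_0$. Let $\hat a$ be the most pulled arm.
2. Pull $\hat a$ another $\lceil\Lambda^3\rceil$ times, and let $x$ be the mean of these rewards.
3. Sample each arm $a\ne\hat a$ afresh, at most $\lceil\Lambda^2\rceil$ times. *Dismiss* it as soon as its sample size $m$ and its empirical mean $y$ satisfy $y<x$ and $m\,\mathrm{kl}(y|x)\ge h$.
4. If all these arms are dismissed, play $\hat a$ to the end. Otherwise run UCB1.

Steps 2 to 4 favour $\hat a$ at the expense of the other arms, a trade-off studied by Lattimore (2015).

### 3.3 Asymptotic optimality

**Theorem 5 (Price of an unknown structure).** For all $T$ large enough in terms of $K$ and $\zeta$, all $B\ge1$, all $\Delta\ge\Lambda^{11}/\sqrt T$ and all $\nu\in\mathcal D_\Delta$, NEXP satisfies
$$R(\nu)\le\Big(1+\frac1{\Lambda^2}\Big)R^\star(\nu)+\frac B{\Lambda^2}+\Lambda^{O(K)}\,T^{3/2}\max\big(1,\Delta^{(4-K)/2}\big).$$

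Combining this with Proposition 2 gives the threshold.

**Corollary 6 (Number of users).** Fix $\delta\in(0,1/2)$ and $\gamma>0$. Let $\Delta=T^{-\delta}$ and $B=\lceil T^\gamma\rceil$.

- If $\gamma>\gamma^\star(\delta)$, NEXP is structure-adaptive on $\mathcal D_\Delta$.
- If $\gamma<\gamma^\star(\delta)$, no strategy is, even with the factor $1+o(1)$ relaxed to $T^{o(1)}$.

For fixed $\Delta$, we have $R^\star(\nu)=O(B\Lambda)$. Theorem 5 then gives $R(\nu)\le R^\star(\nu)+o(B)$ as soon as $\gamma>3/2$, for every $K$. In this regime even the constant term of the best policy's regret per user is matched. The next result covers all $\gamma$.

**Theorem 7 (Exact excess regret).** Fix $\gamma>0$ and $\Delta>0$, and let $B=\lceil T^\gamma\rceil$. Uniformly over $\nu\in\mathcal D_\Delta$, NEXP$^\star$ satisfies
$$R(\nu)\le R^\star(\nu)+\Big(\big(1-\tfrac{2\gamma}3\big)_++o(1)\Big)R_{\rm LR}(\nu).$$
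For $\gamma<3/2$, Proposition 3 shows that no strategy attains a smaller coefficient for all $\Delta$.

**Remark 8 (An untrusted graph).** Partition the users into $N$ groups and run one copy of NEXP per group. The last term of Theorem 5 is multiplied by $N$. The benchmark becomes the sum of the groups' benchmarks, which is at most $R^\star(\nu)$.

Suppose the groups have diameter less than $\Delta/2$ for a weight matrix $\omega$. If $\omega$ does bound the distances $\|\mu_b-\mu_{b'}\|_\infty$, each group has a common best arm and this sum is zero. If $\omega$ is wrong, the guarantee against $R^\star(\nu)$ still holds.

**Discussion.** These results are statistical. NEXP maintains exponentially many weights, and its logarithmic factors are far too large for practical use. We do not treat gaps below $\Lambda^{11}/\sqrt T$, nor structure-adaptivity at the critical value of $\gamma$. Our upper bounds do not cover interleaved users.

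## Appendix A. Reminders

Besides Hoeffding's inequality, we use four standard facts.

**(A1) UCB1** (Auer et al., 2002a, Theorem 1). Over at most $T$ rounds, the regret of UCB1 is at most $\sum_{a:\Delta_a>0}(8\Lambda/\Delta_a+5\Delta_a)$.

**(A2) Chernoff's bound.** Let $y$ be the mean of $m$ independent Bernoulli variables with mean $\mu$, and let $x\le\mu$. Then $\mathbb P(y<x,\ m\,\mathrm{kl}(y|x)\ge h)\le e^{-h}$.

**(A3) Change of measure.** Let $\theta$ and $\lambda$ differ only in arm $a$. Suppose that all arms other than 1 have gap at least $\Delta$ under $\theta$, and that arm 1 has gap at least $\Delta$ under $\lambda$. Then every policy, possibly randomized, satisfies
$$r(\pi,\theta)+r(\pi,\lambda)\ge\frac{T\Delta}4\exp\big(-\mathbb E_\theta[N_a]\,\mathrm{kl}(\theta_a|\lambda_a)\big).$$
This is the Bretagnolle–Huber inequality applied to $\{N_1\le T/2\}$; see Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1).

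**(A4) Exponential weights.** Take $\mathcal N$ experts with losses $y_b(i)\in[0,G]$, and let $q_b(i)\propto\exp(-\varepsilon\sum_{b'<b}y_{b'}(i)/G)$. For every expert $i^\star$,
$$(1-\varepsilon/2)\sum_b\sum_iq_b(i)y_b(i)\le\sum_by_b(i^\star)+\frac{G\log\mathcal N}\varepsilon .$$
This follows from the usual potential argument and the bound $e^{-z}\le1-(1-\varepsilon/2)z$ on $[0,\varepsilon]$.

## Appendix B. Proofs related to the regret lower bounds

### B.1 Hidden cells

Consider $M$ cells and a nonempty set $E\subset\{2,\dots,K\}$. Cell $i$ has an *ordinary* vector $\theta^i$ and *exceptional* vectors $\lambda^{i,a}$, for $a\in E$. We draw a configuration as follows.

Each cell is *marked* independently with probability $\alpha$. Each of $B'\le B$ designated users then independently picks a uniform cell $i$. If the cell is marked, then with probability $p\le1/2$ the user gets $\lambda^{i,a}$, with $a$ uniform in $E$. In all other cases the user gets $\theta^i$. The remaining users get a fixed vector. Let $\kappa=\alpha p/(2K)$.

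**Lemma 9.** In either scenario, every strategy satisfies
$$\mathbb E R(\nu)\ge B'\Big(1-\frac{2B'p}M\Big)\min_i\inf_\pi\Phi_i(\pi),\qquad\Phi_i(\pi)=(1-p)\,r(\pi,\theta^i)+\kappa\sum_{a\in E}r(\pi,\lambda^{i,a}).$$

*Proof.* Fix a designated user $b$. Condition on its cell $i$, and on the cells and vectors of all other users. Let $k$ be the number of other designated users in cell $i$.

If one of these $k$ users is exceptional, the cell is marked. Otherwise it is marked with conditional probability
$$\frac{\alpha(1-p)^k}{1-\alpha+\alpha(1-p)^k}\ge\alpha(1-pk).$$
By Markov's inequality, $pk\le1/2$ with probability at least $1-2B'p/M$. In that case $\mu_b$ equals $\theta^i$ with conditional probability at least $1-p$, and equals each $\lambda^{i,a}$ with conditional probability at least $\kappa$.

Under the conditioning, the other users' reward tables and the strategy's internal randomness are independent of $\mu_b$ and of the rewards of $b$. Treating them as a random seed, the strategy acts on $b$ as a randomized policy. It remains to sum over $b$. ∎

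Since $\kappa\le1-p$, (A3) gives, in both constructions below,
$$\Phi_i(\pi)\ge\frac{\kappa T\Delta}4\exp\big(-\mathbb E_{\theta^i}[N_a]\,\mathrm{kl}(\theta^i_a|\lambda^{i,a}_a)\big),\qquad a\in E.\tag{1}$$
To bound $\mathbb E R^\star(\nu)$ from above, we may use a policy that knows the marked cells.

### B.2 Proof of Proposition 2

If $K\le4$, decrease $\delta$ if necessary so that $\gamma<3/2+\delta(K-4)/2$. This only shrinks $\mathcal D_\Delta$. Choose $\sigma>0$ with
$$2\sigma<\min(\delta,1-2\delta),\qquad\gamma+(K+3)\sigma\le\tfrac32+\tfrac\delta2(K-4).$$

A cell is a tuple $(x,y_3,\dots,y_K)$. Here $x$ ranges over $M_1=\lfloor T^{1/2-\sigma}\rfloor$ evenly spaced points of $[0.5,0.6]$, and each $y_a$ over $M_2=\lfloor T^{\delta/2-\sigma}\rfloor$ evenly spaced points of $[0.2,0.3]$. Thus $M=M_1M_2^{K-2}$. Take $E=\{2\}$ and
$$\theta=(x,x-\Delta,y_3,\dots,y_K),\qquad\lambda=(x,x+\Delta,y_3,\dots,y_K),$$
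$$\alpha=T^{-2\sigma},\qquad p=\frac{T^{2\sigma}}{T\Delta^2}\to0,\qquad B'=\min\big(B,\lfloor M/(4p)\rfloor\big).$$
The remaining users have means $(0.9,0.2,\dots,0.2)$. The quantity $M/(p\Delta)$ is of order $T^{3/2+\delta(K-4)/2-(K+1)\sigma}$, so the choice of $\sigma$ gives
$$B=O\big(T^{-2\sigma}B'/\Delta\big).\tag{2}$$

*The learner.* If $\mathbb E_\theta N_2>\Delta^{-2}$, then $\Phi_i(\pi)\ge(1-p)/\Delta$. Otherwise the exponent in (1) is bounded, and $\kappa T\Delta=1/(2K\Delta)$. By Lemma 9, $\mathbb E R(\nu)$ is therefore at least a constant times $B'/\Delta$.

*The benchmark.* Consider the following policy. Pull arm 1 $\lceil M_1^2\Lambda^2\rceil$ times, and keep it to the end if its empirical mean exceeds $0.75$. Otherwise pull each of the arms $3,\dots,K$ exactly $\lceil M_2^2\Lambda^2\rceil$ times, and round the empirical means to a cell. Run UCB1 if that cell is marked, and play arm 1 if it is not.

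By Hoeffding's inequality, a user is misclassified with probability at most $T^{-2}$, which costs at most $1/T$. Apart from this, only designated users incur regret. The expected cost of each is
$$O\big(\alpha p\,\Delta M_1^2\Lambda^2+M_2^2\Lambda^2+\alpha\Lambda/\Delta\big)=O\big(\Lambda^2T^{-2\sigma}/\Delta\big).$$
With (2), this yields $\mathbb E\big[R(\nu)-T^\sigma(R^\star(\nu)+B)\big]>0$ for large $T$. Some realization of $\nu$ therefore satisfies the claim. ∎

### B.3 Proof of Proposition 3

Take any $\mu^\circ\in(\zeta,1-\zeta)^K$ whose unique best arm is arm 1. Let $\Delta>0$ be smaller than its gaps, and small enough that $y=\mu_1^\circ+2\Delta\le1-\zeta$. Set
$$M=\lfloor B^{1/3}\rfloor,\qquad\alpha=\Lambda^{-2},\qquad p=\frac M{B\Lambda^2},\qquad B'=B,\qquad E=\{2,\dots,K\}.$$
For $1\le i\le M$, obtain $\theta^i$ from $\mu^\circ$ by adding $i\Delta/M$ to the first coordinate. Obtain $\lambda^{i,a}$ from $\theta^i$ by replacing coordinate $a$ with $y$.

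*The learner.* We have $\kappa T=T^{\rho(\gamma)-o(1)}$. If $\Phi_i(\pi)\le\Lambda^2$, then (1) gives, for all $a\ge2$,
$$\mathbb E_{\theta^i}N_a\ge\frac{(\rho(\gamma)-o(1))\Lambda}{\mathrm{kl}(\mu_a^\circ|y)}.$$
So, whether or not $\Phi_i(\pi)\le\Lambda^2$,
$$\Phi_i(\pi)\ge(\rho(\gamma)-o(1))\,C_\Delta\Lambda,\qquad C_\Delta=\sum_{a\ge2}\frac{\mu_1^\circ-\mu_a^\circ}{\mathrm{kl}(\mu_a^\circ|y)}.$$
Since $2Bp/M\to0$, Lemma 9 yields $\mathbb E R(\nu)\ge(\rho(\gamma)-o(1))C_\Delta B\Lambda$.

*The benchmark.* Pull arm 1 $\lceil M^2\Lambda^2\rceil$ times, which is fewer than $T$ because $\gamma<3/2$. This identifies the cell except with probability $T^{-2}$. Run UCB1 if the cell is marked, and play arm 1 otherwise. The expected cost per user is $O(\alpha pM^2\Lambda^2+\alpha\Lambda+1/T)=o(1)$. Thus $\mathbb E R^\star(\nu)=o(B)$.

Finally, $\mathbb E R_{\rm LR}(\nu)\le(\max_iC(\theta^i)+o(1))B\Lambda$. As $\Delta\to0$, both $C_\Delta$ and $\max_iC(\theta^i)$ tend to $C(\mu^\circ)$, uniformly in $M$. For a small enough fixed $\Delta$ and all large $T$, we get $\mathbb E[R-R^\star-\rho'R_{\rm LR}]>0$. ∎

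## Appendix C. NEXP: Finite-time analysis

In this appendix, $\Delta\ge\Lambda^{11}/\sqrt T$. Call the table $Y$ *accurate* if $|\bar Y_a(m)-\mu_a|\le w(m)$ for all $a$ and all $m\le T$, and likewise for $Y'$. By Hoeffding's inequality, a table is inaccurate with probability at most $2KT^{-17}\le T^{-16}$.

### C.1 Elimination

**Lemma 10.** On an accurate table, the best arm is never removed, and the following hold.

(a) An arm removed at step $m$ satisfies $|g_a-\Delta_a|\le2w(m)\le\varepsilon g_a$ and $\Delta_a\ge w(m)/\varepsilon$.

(b) An arm that survives $s\ge1$ steps has $\Delta_a\le3w(s)/\varepsilon$. An arm that survives $s\ge0$ steps has $\Delta_a\le\varepsilon^{-2}/(K\sqrt{s+1})$.

(c) Step $m$ incurs regret at most $\varepsilon^{-2}/\sqrt m$, and only the best arm survives $s_{\max}$ steps.

*Proof.* As long as the best arm survives, the largest surviving empirical mean is within $w(m)$ of $\mu^\star$. Hence $|g_a-\Delta_a|\le2w(m)$ for every arm present at step $m$. In particular, the best arm has $g_a\le2w(m)$ and is not removed.

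Comparing $g_a$ with the threshold $2w(m)/\varepsilon$ gives (a) and the first part of (b). The second part of (b) follows because $9K\sqrt{2\Lambda}\le1/\varepsilon$; it is trivial for $s=0$.

For (c), apply (b) with $s=m-1$ and sum over arms. With $s=s_{\max}$, (b) bounds the survivors' gaps by $\Lambda^{10}/\sqrt T<\Delta$. ∎

### C.2 Open boxes

Write $x(n)=\sum_an_a\Delta_a$.

**Lemma 11.** Suppose that $Y$ is accurate. Every box satisfies $c(n)\le1+2x(n)$. If $n$ is open and $c=c(n)$, then:

(i) $c\le\varepsilon^{-5}/\Delta$;

(ii) $d_e\Delta_a\le\varepsilon^{-5}T/c$ for every edge $e=(n,a)$;

(iii) $\mu\in\Omega(n,c)$.

*Proof.* Accuracy gives $D_a(n,c')\le\Delta_a$ for every $c'$. So every power of two that is at least $\max(1,x(n))$ satisfies the condition defining the level. This proves the first claim.

Let $n$ be open, let $s=s(c)$, and let $S$ be the set of arms that survive $s$ steps. Since $|S|\ge2$, Lemma 10(c) gives $s<s_{\max}$, and hence $s+1>\varepsilon^6c^2$. By Lemma 10(b),
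$$\Delta_a\le\varepsilon^{-5}/c\qquad(a\in S).\tag{3}$$
The set $S$ contains a suboptimal arm, so (i) follows.

If $a\notin S$ was removed at step $m$, then $D_a(n,c)\ge g_a-2w(m)\ge\Delta_a/2$ by Lemma 10(a). The definition of the level gives
$$n_a\Delta_a\le2c\qquad(a\notin S).\tag{4}$$

For $a\in S$, (ii) follows from (3) and $d_e\le T$. For $a\notin S$, (4) gives $d_e\Delta_a\le2+2\varepsilon c\le3c$. This is enough, because (i) gives $3c^2\le3\Lambda^{18}T\le\varepsilon^{-5}T$.

For (iii), choose $u\in S$ with largest $n_u$.

*Arms $a\notin S$.* Lemma 10 gives $\Delta_u\le3w(s)/\varepsilon\le3\Delta_a$. Hence $n_a(\mu_a-\mu_u)^2\le9n_a\Delta_a^2\le18c$, by (4).

*Arms $a\in S\setminus\{u\}$.* We show that $\sqrt{n_a}\,|\mu_a-\mu_u|\le\varepsilon^{-3}$. This is trivial if $n_a<1/\varepsilon$. Otherwise, the bounds $\mathrm{lo}$ and $\mathrm{hi}$ of both arms involve the sample size $m=\lfloor\varepsilon n_a\rfloor\ge\varepsilon n_a/2$.

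The worse of the two arms therefore has certified gap at least $|\mu_a-\mu_u|-4w(m)$, and its coordinate in $n$ is at least $n_a$. Since $4w(m)\le\varepsilon^{-1}/\sqrt{n_a}$, the definition of the level gives
$$|\mu_a-\mu_u|\le\frac c{n_a}+\frac{\varepsilon^{-1}}{\sqrt{n_a}}.$$
Let $z=\sqrt{n_a}/c$. Combining the last inequality with (3),
$$\sqrt{n_a}\,|\mu_a-\mu_u|\le\min\big(\varepsilon^{-5}z,\ z^{-1}+\varepsilon^{-1}\big)\le\varepsilon^{-5/2}+\varepsilon^{-1}\le\varepsilon^{-3}.$$
So $u$, together with any $v\in S\setminus\{u\}$, satisfies the definition of $\Omega(n,c)$. ∎

### C.3 Proof of Lemma 4

Fix an edge $e$ leaving a box $n$. Let $c=2^j$ and $\tau_a=\sqrt{\zeta/(2K(n_a+1))}$ for each arm $a$.

*Covering.* The set $\Omega(n,c)$ is covered by $\tilde O(\sqrt T\,c^{(K-2)/2})$ rectangles with sides $\tau_a$ and centres in $[\zeta,1-\zeta]^K$. To see this, choose the pair $(u,v)$. Then choose one of $O(\sqrt T)$ intervals of length $\sqrt{\zeta/(2K(T+1))}$ containing $\mu_u$. Given these choices, $\mu_v$ lies in one of $\tilde O(1)$ intervals of length $\tau_v$. Every other $\mu_a$ lies in one of $\tilde O(\sqrt c)$ intervals of length $\tau_a$.

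*Approximation on one rectangle.* Let $\mu$ be its centre, and let $A$ be the event that $e$ is on the path of $\pi$. Since $A$ depends only on $Z_{\le n}$, we have the polynomial identity
$$F(z):=P_\pi\big(e,(\mu_a+\tau_az_a)_a\big)=\mathbb E_\mu\Big[\mathbf 1_A\prod_a\prod_{i\le n_a}\Big(1+\tau_az_a\frac{Z_{a,i}-\mu_a}{\mu_a(1-\mu_a)}\Big)\Big].$$
For complex $z$ with all $|z_a|\le1$, the Cauchy–Schwarz inequality gives
$$|F(z)|^2\le\prod_a\Big(1+\frac{\tau_a^2}{\mu_a(1-\mu_a)}\Big)^{n_a}\le\exp(1).$$
By Cauchy's estimates, all coefficients of $F$ lie in $[-2,2]$.

The rectangle corresponds to $|z_a|\le1/2$. There, the monomials in which some exponent is at least $\lceil6\Lambda\rceil$ contribute at most $K2^{K+1-6\Lambda}=O(T^{-4})$. Round the other $\lceil6\Lambda\rceil^K$ coefficients to multiples of $T^{-4}$. This changes $F$ by at most $2^KT^{-4}$.

Two policies with the same rounded coefficients thus differ by $O(T^{-4})\le T^{-3}$ on the rectangle. The number of possible lists of rounded coefficients has logarithm $O(\Lambda^{K+1})$.

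The $j$-label of $\pi$ is the collection of these lists, over all $\tilde O(1)$ edges and all rectangles. ∎

### C.4 The strategy is well defined

By induction on $|n|$, the set of policies that request an edge $e=(n,a)$, and hence $Q_e$, depends only on $q$ and $Z_{\le n}$. Indeed, all earlier edges of a path through $n$ leave boxes below $n$. The learner has read $Z_{\le n}$ when it reaches $n$, so it knows whether $e$ is blocked. For $e\in\mathrm{run}(\hat\pi)$, it also knows which policies have $e$ in their run.

Boxes below an open box are open, so an attempt follows exactly the edges of $\mathrm{run}(\hat\pi)$. Consequently, for every unblocked edge $e$ that leaves an open box,
$$\mathbb P\big(e\in\mathrm{run}(\hat\pi)\mid q,Z,Y,Y'\big)=Q_e.\tag{5}$$
Given the tables, the probability that an attempt aborts is at most the sum of $Q_e$ over blocked edges. This sum is at most $K\varepsilon^{-2K}\eta\le\varepsilon$.

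The last box of an attempt satisfies $|n|\le(1+\varepsilon)H+2$. Steps 1 and 2 therefore use at most $(1+\varepsilon)|n|+2Ks_{\max}\le T$ rounds.

Finally, a run has at most $K\varepsilon^{-2}\le\varepsilon^{-3}$ edges, each with $Q_e\ge\eta$. Hence $0\le\hat L(V)\le G_j$ for every node $V$ of rank $j$.

### C.5 Regret and estimates for one user

Let $\mathbb E_b$ denote expectation given the history before user $b$, and let $q_b$ be the law used for that user. Define
$$\ell_b^j(\pi)=\mathbb E_b\Big[\mathbf 1\{Y\text{ accurate}\}\sum_{e=(n,a)\in\mathrm{run}(\pi),\ c(n)=2^j}d_e\Delta_a\Big].$$

**Lemma 12 (Regret on one user).** The conditional expected regret on user $b$ is at most
$$(1+O(\varepsilon))\sum_\pi q_b(\pi)\sum_j\ell_b^j(\pi)+O(\varepsilon).$$

*Proof.* Consider an attempt with accurate tables. Let $n$ be its last box, $x=x(n)$ and $\bar c=c(n)\le1+2x$. Note that $x=\sum_{e\in\mathrm{run}(\hat\pi)}d_e\Delta_a$. The costs are as follows.

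- The entries of $Z$ cost $x$.
- The first $\lfloor\varepsilon n_a\rfloor$ entries of the columns of $Y$ cost at most $\varepsilon x$.
- The elimination on $Y$ costs at most $2\varepsilon^{-2}\sqrt{s(\bar c)}\le2\varepsilon\bar c$, by Lemma 10(c).
- The audit costs, on average over $U$, at most $\sum_{m\le T}p_m\varepsilon^{-2}/\sqrt m\le\varepsilon^2\bar c(1+\Lambda)\le\varepsilon\bar c$.
- Playing a sole survivor to the end costs nothing.
- Any other attempt that does not abort ends with $|n|\ge H$. Then at most $5\varepsilon T$ rounds remain, and the arm played has gap at most $Kx/H$. This costs $O(\varepsilon x)$.

The total is $(1+O(\varepsilon))x+O(\varepsilon)$. Inaccurate tables add at most $2T^{-15}$ in expectation.

Successive attempts are independent copies of one another, and cutting one off can only lower its cost. The $k$-th attempt is started with probability at most $\varepsilon^{k-1}$. Summing over $k$ multiplies the bound by at most $1/(1-\varepsilon)$. ∎

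**Lemma 13 (Reliable estimates).** For all $\pi$ and $j$,
$$\big|\mathbb E_b\hat\ell^j(\pi)-\ell_b^j(\pi)\big|\le2\varepsilon\,\ell_b^j(\pi)+T^{-2}.$$

*Proof.* The estimate is always $\tilde O(T)$, and the sum defining $\ell_b^j$ is at most $T$. So the event that $Y$ or $Y'$ is inaccurate contributes at most $T^{-2}$ to the difference. Assume that both tables are accurate.

The complete elimination on $Y'$ removes each suboptimal arm $a$ at some step $m$. By Lemma 10,
$$|g_a-\Delta_a|\le2\varepsilon\Delta_a,\qquad\Delta_a\le\varepsilon^{-2}/\sqrt m .$$
Set $g_a=0$ for the best arm. Since $1/p_m\le1+\sqrt m/(\varepsilon^4\bar c)$, we get
$$\hat\Delta_a\le2\Delta_a+2\varepsilon^{-6}/\bar c .$$

Let $e=(n,a)\in\mathrm{run}(\hat\pi)$ have level $c(n)=2^j$, so that $2^j\le\bar c$. Lemma 11(ii) gives
$$d_e\hat\Delta_a\le(2\varepsilon^{-5}+2\varepsilon^{-6})\,T2^{-j}\le\varepsilon^{-7}T2^{-j}.$$
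Thus the truncation in $\hat\ell^j$ has no effect.

Averaging over $U$ replaces $\hat\Delta_a$ by $g_a$, whatever the value of $\bar c$. Averaging next over $\hat\pi$ cancels $Q_e$, by (5). What remains is the sum of $d_eg_a$ over the edges of $\mathrm{run}(\pi)$ with level $2^j$. The bound on $|g_a-\Delta_a|$ completes the proof. ∎

### C.6 Proof of Theorem 5 (main result)

Let $\pi^\star$ be a deterministic policy that attains $R^\star(\nu)$. Let $V_j$ be the node of rank $j$ containing it, with $V_{-1}$ the root.

**Step 1: the benchmark, level by level.** Define
$$f_b^j=\mathbb E\Big[\mathbf 1\{Y\text{ accurate}\}\sum_{e=(n,a):\ n\text{ open},\ c(n)=2^j}d_e\Delta_a\,P_{\pi^\star}(e,\mu_b)\Big],\qquad F_j=\sum_bf_b^j .$$
The path of $\pi^\star$ moves $n_a$ from $t_i$ to $t_{i+1}$ only if $\pi^\star$ pulls arm $a$ at least $t_i+1$ times. Its last box therefore satisfies $n_a\le(1+\varepsilon)N_a$. It follows that
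$$\sum_jF_j\le\sum_b\sum_{e=(n,a)}d_e\Delta_aP_{\pi^\star}(e,\mu_b)\le(1+\varepsilon)R^\star(\nu).\tag{6}$$

A run is contained in the path. The path depends only on $Z$, while levels and openness depend only on $Y$. Hence Lemma 11(iii) and Lemma 4 give, for every $\pi\in V_j$,
$$\ell_b^j(\pi)\le f_b^j+K\varepsilon^{-2K}\,T\cdot T^{-3}\le f_b^j+1/T.\tag{7}$$

**Step 2: a recursion along the tree.** For $0\le j\le J+1$, let
$$X_j=\sum_b\mathbb E\Big[\sum_\pi q_b(\pi|V_{j-1})\sum_{i\ge j}\ell_b^i(\pi)\Big].$$
Then $X_{J+1}=0$. By Lemma 11(i), we also have $X_j=0$ whenever $2^j>\varepsilon^{-5}/\Delta$.

The node $V_{j-1}$ has at most $\mathcal N_j$ children, and their losses $\hat L$ lie in $[0,G_j]$. Apply (A4) to these children, with comparator $V_j$, and take expectations. Using Lemma 13 on both sides and (7) on the right,
$$(1-\varepsilon/2)\Big((1-2\varepsilon)X_j-\frac BT\Big)\le(1+2\varepsilon)\Big(F_j+\frac BT+X_{j+1}\Big)+\frac BT+\frac{G_j\log\mathcal N_j}\varepsilon .$$
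We have $G_j=\tilde O(T2^{-j})$ and $\log\mathcal N_j=\tilde O(\sqrt T\,2^{j(K-2)/2})$. Therefore
$$X_j\le(1+6\varepsilon)(F_j+X_{j+1})+\frac{4B}T+\tilde O\big(T^{3/2}\,2^{j(K-4)/2}\big).$$

**Step 3: conclusion.** Unroll the recursion over the $O(\Lambda)$ ranks with $2^j\le\varepsilon^{-5}/\Delta$. With (6), this gives
$$X_0\le(1+O(\varepsilon\Lambda))R^\star(\nu)+O\Big(\frac{B\Lambda}T\Big)+\tilde O\big(T^{3/2}\max(1,\Delta^{(4-K)/2})\big).$$
By Lemma 12, $R(\nu)\le(1+O(\varepsilon))X_0+O(\varepsilon B)$. Since $\varepsilon\Lambda=\Lambda^{-3}$, the theorem follows. ∎

## Appendix D. NEXP$^\star$: Proof of Theorem 7

Here $\gamma$ and $\Delta$ are fixed. Thus $T_0$ grows polynomially in $T$, and $h=(\rho(\gamma)+o(1))\Lambda$ with $h\ge\sqrt\Lambda$.

**The first $T_0$ rounds.** The benchmark for horizon $T_0$ is at most $R^\star(\nu)$, which is $O(B\Lambda)$ by (A1). Moreover, $T_0^{3/2}\le Be^{-\sqrt\Lambda}$. By Theorem 5 at horizon $T_0$, the total regret $R_0$ of step 1 satisfies
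$$R_0\le R^\star(\nu)+o(B).$$
If $\hat a$ is suboptimal for a user, that user has cost at least $\Delta T_0/K$ in step 1. Hence
$$\sum_b\mathbb P(\hat a\text{ is suboptimal for }b)\le\frac{KR_0}{\Delta T_0}=O\Big(\frac{B\Lambda}{T_0}\Big).\tag{8}$$

Steps 2 to 4 use fresh samples, so we may condition on $\hat a$. We have $|x-\mu_{\hat a}|\le\Lambda^{-1/2}$ except with probability $2e^{-2\Lambda^2}$. That exception costs $o(1)$ per user, and we assume from now on that it does not occur.

**Case 1: $\hat a$ is suboptimal.** Then $x\le\mu^\star$. By (A2) and a union bound over sample sizes, the best arm is dismissed with probability at most $\lceil\Lambda^2\rceil e^{-h}$. If it is not dismissed, UCB1 is run. The expected cost of steps 2 to 4 is thus
$$O\big(\Lambda^3+\Lambda^2Te^{-h}\big)=O\big(\Lambda^3+\Lambda^2T_0e^{-\sqrt\Lambda}\big).$$
By (8), this case contributes $o(B)$ in total.

**Case 2: $\hat a$ is optimal.** Fix $\xi>0$. For $a\ne\hat a$, let
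$$m_a=\Big\lceil\frac{(1+\xi)h}{\mathrm{kl}(\mu_a|\mu^\star)}\Big\rceil,$$
which is at most $\Lambda^2$ for large $T$. By uniform continuity, there is $\xi'>0$, depending only on $\xi$, $\Delta$ and $\zeta$, with the following property: if $|y-\mu_a|\le\xi'$ and $|x-\mu^\star|\le\xi'$, then
$$y<x\qquad\text{and}\qquad(1+\xi)\,\mathrm{kl}(y|x)\ge\mathrm{kl}(\mu_a|\mu^\star).$$

So arm $a$ is dismissed within $m_a$ pulls, except with probability $2\exp(-2\xi'^2m_a)$. Since $h\ge\sqrt\Lambda$, this probability is smaller than any power of $1/\Lambda$. When it fails, the expected cost is $O(\Lambda^2)$, by (A1). Steps 2 to 4 therefore cost at most $(1+\xi)\,h\,C(\mu_b)+O(1)$.

**Conclusion.** Summing over users,
$$R(\nu)\le R^\star(\nu)+(1+\xi)(\rho(\gamma)+o(1))R_{\rm LR}(\nu)+O(B).$$
On $\mathcal D_\Delta$, the constants $C(\mu_b)$ are bounded away from zero, so $O(B)=o(R_{\rm LR}(\nu))$ uniformly. Letting $\xi\to0$ proves the theorem. ∎
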